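# Exact Fluid Priority Functions and Their Sharp Accuracy for Computation Offloading in Mobile Edge Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mobile edge computing (MEC) system whose server has finite speed, offloaded tasks pass through two cascaded queues. Meng, Wang, Wang, Lau and Zhang approximated the resulting Markov decision process (MDP) by a fluid model, the virtual continuous time system (VCTS), and solved a linearization of its Hamilton–Jacobi–Bellman (HJB) equation. We solve the equation itself, in the same setting of Rayleigh fading and quadratic computing power. For one mobile terminal (MT) and one server, the priority function is explicit up to one monotone scalar equation, at every queue state and every load.

For i.i.d. slots with bounded arrivals and computation parameters, we then let the slot duration $\tau$ tend to zero. On bounded sets of states, our function is within $O(\tau^{2/3})$ of the relative value function of the MDP. This order is exact unless the arrivals are deterministic. A simple correction of the priorities gives a stationary water-filling policy whose average cost is within $O(\tau^{2/3})$ of the optimum, with a corresponding transient guarantee. The results extend to any number of MTs and servers, with dedicated or successively decoded uplinks and a common delay weight. In that case the priority function is the Legendre transform of a one-dimensional integral.

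## I. Introduction

An MT can compute a task itself or send it to a nearby MEC server. Both options consume power, and an offloaded task may have to wait again at the server. A good decision therefore depends on the channel, the local backlog and the remote backlog.

Meng et al. [1] formulated this problem as an average cost MDP and passed to a VCTS with reflections. They showed that the optimal VCTS action is a water-filling rule driven by the gradient of a *priority function*. Their main results [1, Theorems 6 and 8] approximate this function by a quadratic polynomial. The polynomial comes from linearizing the HJB equation, and its coefficients contain rate differences that are estimated online. Two difficulties remain.

- **The cascade coupling.** The HJB equation is nonlinear and two-dimensional. Its solution depends on which queue empties first, and on whether the server then idles.
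- **The return to discrete time.** The optimal fluid trajectory runs along the boundary of the state space. There, random fluctuations waste service, and the priority function need not be twice differentiable. A Taylor expansion alone does not control the error.

Our contributions are the following. All of them assume Rayleigh fading and quadratic computing power.

- We solve the HJB equation exactly (Theorem 1). For one MT and one server, the solution reduces to a scalar equation in both scenarios of [1] (Theorem 2). No rate difference has to be estimated.
- For i.i.d. slots with bounded arrivals and computation parameters, and small $\tau$, we give a stationary policy with transient and long-run cost guarantees of order $\tau^{2/3}$ (Theorem 3). The discrete time theorem in [1, Theorem 10] concerns stability only.
- Under the same assumptions, our function approximates the relative value function of the MDP within $O(\tau^{2/3})$ on bounded sets. For random arrivals this order cannot be improved (Theorem 4).
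- We extend Theorems 1, 3 and 4 to many MTs and servers, with dedicated or successively decoded uplinks and a common delay weight (Theorem 5).

Section II reviews earlier work. Sections III and IV give the model and the optimality conditions. Section V states the main results, Section VI extends them, and Section VII compares them with [1]. Section VIII concludes, and the appendices contain the proofs.

## II. Related Works

### A. Computation Offloading in MEC Systems

Liu et al. [2] minimize delay through a one-dimensional search, and Mao et al. [3] use Lyapunov optimization. Neither models a queue at the server. The closest work is [1], from which we take the model, the VCTS, the water-filling structure and the two steady-state scenarios. We know of no earlier exact solution of its HJB equation.

### B. Delay-Aware Considerations

Hajek and Ogier [4] solved minimum-delay fluid routing to a single destination under capacity constraints. Fleischer and Sethuraman [5] gave approximation algorithms for fluid networks with linear costs. The use of fluid value functions to approximate relative value functions is developed by Meyn [6]. Chen et al. [7] computed the fluid value function of a single speed-scaled queue, which contains a $3/2$ power, and bounded its error. Our solution covers coupled queues with convex power costs and fading.

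The exponent $2/3$ has a known origin. By the square-root law of Berry and Gallager [8], excess power $\epsilon$ requires a backlog of order $\tau/\sqrt{\epsilon}$. Neely [9] attained this law for downlinks up to a logarithm. Kim and Randhawa [10] found the analogous scale in pricing. For a single queue, Qu and Varma [11] removed the logarithm with a drift inversely proportional to the queue length. We therefore do not claim the steady-state exponent as new. The new content of Theorems 3 and 4 concerns the whole priority function and the transient cost. For diffusions with state constraints, related convergence rates are studied in [12].

We also borrow several tools. The logarithmic barrier corresponds to the boundary blow-up of Lasry and Lions [13] and to the drift in [11]. Evaluating a test function at an enlarged backlog resembles the place-holder technique of [14]. The lattice arguments are those of Topkis [15] and Tamir [16], applied to a function that is $L^\natural$-convex in the sense of Murota [17].

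## III. System Model and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Inequalities and the operations $\vee$, $\wedge$ and $(\cdot)^+$ act coordinatewise.

### A. MEC System Model

Slots have duration $\tau$. In each slot the MT observes the queues $Q=(Q_l,Q_r)$ and the channel gain $H$. It then chooses a CPU frequency $f\ge0$ and a transmit power $P_t\ge 0$.

The local computation rate is $kf$ and the offloading rate is $r=B\ln(1+P_tH/N_0)$, with the base of the logarithm absorbed into $B$. The total power is $P=cf^2+P_t$. Tasks arrive at rate $\lambda$, and the server computes at rate $v$.

**Assumption 1.** The vectors $(H,\lambda,k,v)$ are i.i.d. over slots, with a law that does not depend on $\tau$. The gain $H$ is exponential with mean $L$. The variables $\lambda,k,v$ are nonnegative and bounded, with positive means $\bar\lambda,\bar k,\bar v$, and are revealed after the decision. The three objects $H$, $\lambda$ and $(k,v)$ are independent.

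This assumption is in force throughout. It allows $v=kf_{MEC}$, as in [1].

### B. Queue Dynamics

With service vector $S=(kf+r,\,v)$ and arrival vector $A=(\lambda,\,r)$, the next state is

$$Q'=(Q-\tau S)^++\tau A. \tag{1}$$

One may additionally require $\tau r\le Q_l$. Truncating $r$ in this way increases neither the power nor $Q'$. All our test functions are nondecreasing, so the results hold under either convention.

### C. Problem Formulation

Let $\alpha,\beta>0$ be the weights of delay and power, and put $h=\alpha/\bar\lambda$. The cost rate in slot $n$ is $g(n)=h|Q(n)|_1+\beta P(n)$.

**Problem 1.** Over all causal policies $\Omega$, minimize
$$\theta(\Omega)=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E^\Omega g(n).$$
The optimal value is denoted by $\theta^*$.

## IV. Optimality Conditions via Virtual Continuous Time System

### A. Optimality Conditions for Problem 1

The Bellman equation is

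$$u(q)+\tau\theta^*=\mathbb E_H\min_{f,P_t}\big\{\tau g+\mathbb E[u(Q')\mid Q=q,H]\big\}. \tag{2}$$

The cost of a slot is multiplied by its duration, so $u=\tau V^*$ in the notation of [1].

We use the usual vanishing discount solution. Let $J_\gamma(q)=\inf_\Omega\mathbb E^\Omega\sum_n\gamma^n\tau g(n)$ with $Q(0)=q$. A *relative value function* $u_\tau$ is any locally uniform limit of $J_\gamma-J_\gamma(0)$ along a sequence $\gamma\uparrow1$.

### B. Virtual Continuous Time System

Attach prices $p=(p_l,p_r)\ge0$ to the queues. As in [1, Theorem 3], *water-filling at $p$* is the action

$$f=\frac{\bar kp_l}{2c\beta},\qquad P_t=\Big(\frac B\beta(p_l-p_r)-\frac{N_0}{H}\Big)^+ . \tag{3}$$

It maximizes $p\cdot\mathbb E[S-A\mid H]-\beta P$.

Put $a=\bar k^2/(2c\beta)$ and $x_0=\beta N_0/(BL)$, and let $E_1$ be the exponential integral. For $x>0$ define
$$\Psi(x)=B\big[(x+x_0)E_1(x_0/x)-xe^{-x_0/x}\big],\qquad \rho(x)=\Psi'(x)=BE_1(x_0/x),$$
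and set both functions to zero for $x\le0$. The mean offloading rate under (3) is $\rho(p_l-p_r)$. The Hamiltonian is

$$D(p)=C^\infty+\frac a2p_l^2-\bar\lambda p_l+\bar vp_r+\Psi(p_l-p_r), \tag{4}$$

where $C^\infty$ is chosen so that $\min_{p\ge0}D(p)=0$. For every $p\ge0$, every rule for choosing the action satisfies

$$\beta\mathbb EP+p\cdot\mathbb E[A-S]\ \ge\ C^\infty-D(p). \tag{5}$$

Water-filling at $p$ gives equality, and it has $\mathbb E[S-A]=\nabla D(p)$.

In the VCTS, a rule is chosen at each time $t$, and the state $q(t)\ge0$ obeys $\dot q=\mathbb E[A-S]+\dot Y$. The reflection $Y_i$ is nondecreasing and increases only when $q_i=0$. The extra reflection used in [1] for unsent packets amounts to choosing a smaller $r$.

**Lemma 1 (Optimality Conditions under VCTS).** Let $V$ be $C^1$ on the closed orthant, with $V(0)=0$, $\nabla V\ge0$ and

$$D(\nabla V(q))=h|q|_1 . \tag{6}$$

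Suppose that from every state some trajectory uses water-filling at $\nabla V(q(t))$, satisfies $\nabla V(q(t))\cdot\dot Y(t)=0$, and equals zero after a finite time. Then $V(q)$ is the minimum of $\liminf_{T\to\infty}\int_0^T(\mathbb Eg-C^\infty)\,dt$ over all controls with $q(0)=q$ and $q(t)\to0$. In particular, $V$ is unique.

*Proof.* By (5) and (6), $\frac{d}{dt}V(q(t))\ge C^\infty-\mathbb Eg$ under every control. Equality holds on the stated trajectory. Now integrate. ∎

Equation (6) is the HJB equation of [1, Theorem 2]. The boundary conditions of that theorem are imposed here along the optimal trajectory. For other controls, the sign condition $\nabla V\ge0$ is enough.

## V. Exact Priority Function and Offloading Policy

### A. Exact Solution of the HJB Equation

In terms of the Legendre transform $W$ of $V$, equation (6) formally reads $h\mathbf 1\cdot\nabla W=D$, which is linear. The difficulty is to account for queues that empty at different times. It turns out that one static minimization does so. For any real vector $z$ and any $q\ge0$, define

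$$\pi(z)=\arg\min_{p\ge z^+}D(p),\qquad W(z)=\int_0^\infty D\big(\pi(z-ht\mathbf 1)\big)\,dt,\qquad V(q)=\max_z\{z\cdot q-W(z)\}. \tag{7}$$

Let $p^*=\pi(0)$ and $\mathcal P=\{p\ge0:\nabla D(p)\ge0\}$.

**Theorem 1 (Exact Priority Function).** The objects in (7) are well defined, and the following hold.

1. For each $q\ge0$, exactly one maximizer $p(q)$ in (7) lies in $\mathcal P$. The map $q\mapsto p(q)$ is a bijection onto $\mathcal P$, with inverse $\nabla W$. It is nondecreasing, and it is $\tfrac12$-Hölder on bounded sets.
2. The function $V$ is convex, has gradient $p(q)$, and satisfies all conditions of Lemma 1.
3. An optimal trajectory from $q$ uses the prices $\pi(p(q)-ht\mathbf 1)$ at time $t$. Along it, every queue is nonincreasing and convex in $t$. All queues are empty by time $T(q)=|p(q)-p^*|_\infty/h$.

*Proof.* See Appendices A and B. ∎

### B. Closed-Form Priority Function

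Define $x_e$, $x_1$ and $x_s$ by
$$\rho(x_e)=\bar v,\qquad ax_1+\rho(x_1)=\bar\lambda,\qquad x_s=\min\{x_1,x_e\},$$
and put
$$w(x)=\max\Big\{x,\frac{\bar\lambda-\rho(x)}a\Big\},\qquad b(x)=\big(ax+\rho(x)-\bar\lambda\big)^+,\qquad F(x)=D\big(w(x),w(x)-x\big).$$

**Theorem 2 (Closed-Form Priority Function).** The constant in (4) is $C^\infty=\frac a2w(x_s)^2+x_s\rho(x_s)-\Psi(x_s)$. For every $q\ge0$ there is a unique pair $x\le x_e$, $s\ge0$ such that

$$\begin{aligned}hq_l&=F(x)1_{\{x>x_s\}}+b(x)s+\tfrac a2s^2,\\ hq_r&=F(x)1_{\{x<x_s\}}+(\bar v-\rho(x))s .\end{aligned} \tag{8}$$

The partial derivatives of $V$ at $q$ are

$$V_l=w(x)+s,\qquad V_r=w(x)+s-x, \tag{9}$$

and

$$V(q)=q_lV_l+q_rV_r-\frac1h\Big[G(x)+F(x)s+\big(b(x)+\bar v-\rho(x)\big)\frac{s^2}2+\frac{as^3}6\Big]. \tag{10}$$

Here $G(x)=\int_x^{x_s}F(y)(1+\rho'(y)/a)\,dy$ for $x\le x_s$, and $G(x)=\int_{x_s}^xF(y)\,dy$ for $x\ge x_s$.

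*Proof.* See Appendix C. ∎

The action (3) needs only (9). In each scenario of [1], the system (8) reduces to one monotone scalar equation.

**1) Computation Constrained Scenario** ($\bar\lambda\ge\bar v+ax_e$). Here $s=\sqrt{2hq_l/a}$, and $x\le x_s$ solves

$$F(x)+(\bar v-\rho(x))\sqrt{2hq_l/a}=hq_r . \tag{11}$$

The left side is strictly decreasing in $x$.

**2) Computation Sufficient Scenario** ($\bar\lambda<\bar v+ax_e$). If $hq_r\ge(\bar v-\rho(x_s))\sqrt{2hq_l/a}$, the same formulas apply. Otherwise $x\in(x_s,x_e]$, $F(x)\le hq_l$, and
$$s=s(x)=\frac1a\Big(\sqrt{b(x)^2+2a(hq_l-F(x))}-b(x)\Big).$$
Then $x$ solves $(\bar v-\rho(x))s(x)=hq_r$, whose left side is again strictly decreasing.

**Remark 1 (Structure of the Optimal VCTS Policy).**

- The water level $Bx/\beta$ stays constant as long as both queues are nonempty.
- Since $x\le x_e$, the mean offloading rate never exceeds $\bar v$, however long the local queue is.
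- Offloading is switched off for all channel states exactly when $hq_r\ge F(0)+\bar v\sqrt{2hq_l/a}$.
- In the constrained scenario, the local queue empties at time $\sqrt{2q_l/(ah)}$, whatever the remote backlog.

### C. Guarantees in the Discrete Time System

In discrete time, service offered to an almost empty queue may be wasted. We therefore lower the price of such a queue. The stationary policy $\Omega_\kappa$ uses water-filling at the prices

$$\tilde p_i(Q)=\Big(\partial_iV(Q)-\frac{\kappa\tau}{Q_i}\Big)^+, \tag{12}$$

with $\tilde p_i=0$ when $Q_i=0$. To measure transient performance, we charge the final backlog through $V$:
$$\mathcal C_N^\Omega(q)=\mathbb E^\Omega\Big[\sum_{n<N}\tau\big(g(n)-C^\infty\big)+V(Q(N))\ \Big|\ Q(0)=q\Big].$$

**Theorem 3 (Performance of the Corrected Policy).** For each $R\ge1$ there is $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$ there are $K,\tau_0>0$ such that, for all $\tau\le\tau_0$, $|q|\le R$ and $N\ge1$,

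$$V(q)\ \le\ \inf_\Omega\mathcal C_N^\Omega(q)\ \le\ \mathcal C_N^{\Omega_\kappa}(q)\ \le\ V(q)+K\tau^{2/3}(1+N\tau). \tag{13}$$

Moreover, from every initial state,
$$C^\infty\le\theta^*\le\theta(\Omega_\kappa)\le C^\infty+K\tau^{2/3},$$
and the time averages of $\mathbb E|Q(n)|^2$ under $\Omega_\kappa$ are bounded.

*Proof.* See Appendix D. ∎

**Theorem 4 (Sharp Approximation Error).** For each $R\ge1$ there are $K,\tau_0>0$ such that the following hold for $\tau\le\tau_0$. Relative value functions exist. Each of them solves (2) and satisfies

$$\sup_{|q|\le R}|u_\tau(q)-V(q)|\le K\tau^{2/3}. \tag{14}$$

If $\operatorname{Var}\lambda>0$, then also $\theta^*-C^\infty\ge\tau^{2/3}/K$ and
$$\inf_{C\in\mathbb R}\ \sup_{|q|\le R}|u_\tau(q)-V(q)-C|\ge\tau^{2/3}/K .$$

*Proof.* See Appendix E. ∎

## VI. Extension to Multi-MT Multi-Server Scenarios

### A. Main Differences

Consider $I$ MTs and $J$ servers, so that there are $m=I+J$ queues. Each server owns finitely many orthogonal bands. A band is shared by a fixed set $\mathcal G$ of MTs and is decoded successively. Its rates must satisfy
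$$\sum_{i\in\mathcal G'}r_i\le B\ln\Big(1+\sum_{i\in\mathcal G'}P_iH_i/N_0\Big)\qquad\text{for all }\mathcal G'\subseteq\mathcal G .$$
A band with one MT is a dedicated link, and an MT may use bands of several servers.

The dynamics are (1). The service of an MT is its local rate plus its offloading rates, and the arrivals of a server are the rates that it receives. All queues have the same weight $h$. The choice $h=\alpha/\sum_i\bar\lambda_i$ corresponds to the mean delay over all tasks. The power $P$ is summed over the MTs.

Assumption 1 is read as follows. All gains are exponential. The gains, the arrival rates and the vector of all $k_i$ and $v_j$ are mutually independent. The other conditions are unchanged.

### B. Exact Priority Function and Policy

We use the following result of Tse and Hanly [18]. For fixed gains, the maximum of $\sum_{i\in\mathcal G}(x_ir_i-\beta P_i)$ on a band equals

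$$\int_{N_0}^\infty\max_{i\in\mathcal G}\Big(\frac{Bx_i}y-\frac\beta{H_i}\Big)^+dy . \tag{15}$$

Let $\mathcal Y_i$ be the set of levels $y$ at which the term of MT $i$ is largest and positive. The maximum is attained by $r_i=\int_{\mathcal Y_i}(B/y)\,dy$ and $P_i=\int_{\mathcal Y_i}dy/H_i$.

Water-filling at $p$ now means this allocation, with $x_i=p_i-p_j$ on each band of server $j$, together with the CPU frequencies in (3). Let $\Psi_{\mathcal G}$ be the expectation of (15), and let $j(\mathcal G)$ be the server of the band. With $a_i=\bar k_i^2/(2c_i\beta)$, the Hamiltonian becomes

$$D(p)=C^\infty+\sum_{\text{MTs }i}\Big(\frac{a_i}2p_i^2-\bar\lambda_ip_i\Big)+\sum_{\text{servers }j}\bar v_jp_j+\sum_{\text{bands }\mathcal G}\Psi_{\mathcal G}\big((p_i-p_{j(\mathcal G)})_{i\in\mathcal G}\big). \tag{16}$$

Again $C^\infty$ is fixed by $\min_{p\ge0}D=0$, and (5) holds together with its equality case.

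**Theorem 5 (Multi-MT Multi-Server Systems).** In this model, Lemma 1 and Theorems 1, 3 and 4 hold with the Hamiltonian (16). The constants depend on the network. The lower bounds in Theorem 4 require $\operatorname{Var}\lambda_i>0$ for at least one MT.

*Proof.* The proof of Lemma 1 is unchanged. Appendices A, B, D and E are written for this model. ∎

**Remark 2 (Scope).** The extension in [1, Section VI] selects links from a prescribed set of access patterns and weights the queues unequally. Theorem 5 does not cover that variant. Our proof uses the common weight and property (D2) below.

## VII. Performance Evaluation

We compare analytically with [1]. In the constrained scenario, Theorem 2 gives

$$V(q_l,0)=\frac{\bar\lambda-\bar v}{a}\,q_l+\frac23\sqrt{\frac{2h}a}\;q_l^{3/2}. \tag{17}$$

For fixed values of the estimated rate differences, the priority functions of [1] are quadratic polynomials. A quadratic has zero third difference at the points $0,R/3,2R/3,R$. Computing this difference for (17) shows that every quadratic misses $V$ by at least $0.006\sqrt{h/a}\,R^{3/2}$ at one of these points. By (14), its distance from $u_\tau$ on $\{|q|\le R\}$ therefore stays bounded away from zero as $\tau\to0$. The distance from $V$ to $u_\tau$ tends to zero.

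The same conclusion holds in the sufficient scenario. For $q_r=0$ and small $q_l$, (8) gives $F(V_l)=hq_l$. Hence $V_l-x_s\sim\sqrt{2hq_l/(a+\rho'(x_s))}$, and $V$ is not quadratic. These statements concern the priority functions. We make no claim about the cost of the adaptive scheme in [1].

An error of $o(\tau)$ between the VCTS and MDP priority functions is asserted without proof after [1, Theorem 2]. Under Assumption 1 with random arrivals, and with the normalization (2), Theorem 4 shows that the correct order is $\tau^{2/3}$.

## VIII. Conclusion

The HJB equation of the cascaded offloading model can be solved without linearization. A Legendre transform makes it linear, and a static minimization over prices accounts for the boundaries. Under Assumption 1, the solution approximates the relative value function to order $\tau^{2/3}$ on bounded sets, and this order is exact for random arrivals. A corrected water-filling policy achieves the same order in cost. Unequal delay weights and general access patterns remain open.

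## Appendix A: Properties of the Hamiltonian

In all appendices, $K$ and $\delta$ denote positive constants that may change from line to line.

**Lemma 2.** The function (16) has the following properties.

- **(D1)** It is convex on $\mathbb R^m$, and $\nabla D$ is Lipschitz with some constant $L_D$. For $p\ge0$, we have $D(p)\ge\delta\big(\sum_{\text{MTs}}p_i^2+\sum_{\text{servers}}p_j\big)-K$.
- **(D2)** Each $\partial_iD$ is nonincreasing in every coordinate other than $p_i$, and nondecreasing in the direction $\mathbf 1$.
- **(D3)** For each $M$ there is $\mu>0$ such that, whenever $p,p'\in[0,M]^m$ and $\partial_iD(p)\le\mu$,
$$\mathcal B:=D(p')-D(p)-\nabla D(p)\cdot(p'-p)\ \ge\ \mu(p_i'-p_i)^2 .$$

*Proof of (D1).* Each $\Psi_{\mathcal G}$ is convex and nonnegative, which gives the convexity and the lower bound. The mean rates $\int_{N_0}^\infty(B/y)\Pr(y\in\mathcal Y_i)\,dy$ form a subgradient of $\Psi_{\mathcal G}$. Up to a null set, the event $y\in\mathcal Y_i$ is
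$$\frac\beta{H_i}<\frac{Bx_i}y-\max_{i'\ne i}\Big(\frac{Bx_{i'}}y-\frac\beta{H_{i'}}\Big)^+,$$
where an empty maximum is zero. When $x$ is replaced by $x'$, the right side changes by at most $2B|x-x'|_\infty/y$. The variable $1/H_i$ has a bounded density and is independent of the right side. Since $y^{-2}$ is integrable on $[N_0,\infty)$, the mean rates are Lipschitz in $x$. Hence they form the gradient.

*Proof of (D2).* The event above shrinks when another $x_{i'}$ increases. It also shrinks when all coordinates of $x$ decrease by the same amount. This proves the first claim for MTs.

The total rate on a band is

$$B\ln\Big(1\vee\max_{i\in\mathcal G}\frac{Bx_iH_i}{\beta N_0}\Big), \tag{18}$$

which is nondecreasing in $x$. For a server, $\partial_jD=\bar v_j-\Lambda_j(p)$, where $\Lambda_j$ is its mean inflow. This proves the first claim for servers. A shift along $\mathbf 1$ leaves all price differences unchanged, which gives the second claim.

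*Proof of (D3).* The quadratic terms give $\mathcal B\ge\frac{a_i}2(p_i'-p_i)^2$ for every MT $i$. Now let $j$ be a server. Taking $\mu\le\bar v_j/2$, we may assume $\Lambda_j(p)\ge\bar v_j/2$.

A convex function with $L_D$-Lipschitz gradient satisfies $|\nabla D(p')-\nabla D(p)|^2\le2L_D\mathcal B$. Let $p''$ be $p$ with its $j$th coordinate replaced by $p_j'$. The function $\Lambda_j$ depends only on $p_j$ and the MT prices. The two preceding bounds therefore give $|\Lambda_j(p'')-\Lambda_j(p)|\le K\sqrt{\mathcal B}$.

Whenever (18) is positive, it decreases in $p_j$ at rate at least $B/M$. The inflow of server $j$ has a bounded second moment on $[0,M]^m$. By Cauchy–Schwarz, it is positive with probability at least $\delta$ wherever $\Lambda_j\ge\bar v_j/4$. Consequently
$$|\Lambda_j(p'')-\Lambda_j(p)|\ge\min\{\delta|p_j'-p_j|,\ \bar v_j/4\}.$$
Since $|p'_j-p_j|\le M$, the claim follows. ∎

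## Appendix B: Proof of Theorem 1

**Step 1: The map $\pi$.** A minimizer exists by (D1). A point $p\ge z^+$ is a minimizer if and only if

$$\nabla D(p)\ge0,\qquad\text{and}\qquad p_i=z_i^+\ \text{ whenever }\ \partial_iD(p)>0. \tag{19}$$

If $p'$ is another minimizer, then $\mathcal B=0$ and $\nabla D(p)\cdot(p'-p)=0$. Coordinates with $\partial_iD(p)>0$ agree by (19), and the others agree by (D3). So $\pi(z)$ is unique and lies in $\mathcal P$. Also, $\pi$ fixes every point of $\mathcal P$, and $\pi(z)=p^*$ for $z\le p^*$. In particular, $W$ is finite.

We claim that $p=\pi(z)$ is the least element of $\mathcal P$ above $z$. Let $p'\in\mathcal P$ with $p'\ge z$. In each coordinate with $p_i>p'_i$, (D2) gives $\partial_iD(p\wedge p')\ge\partial_iD(p')\ge0$. Convexity then yields $D(p)\ge D(p\wedge p')$, so $p\le p'$ by uniqueness.

By (D2), $\mathcal P+s\mathbf 1\subseteq\mathcal P$ for $s\ge0$. It follows that $\pi$ is nondecreasing and that, for $s\ge0$,

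$$\pi(z+s\mathbf 1)\le\pi(z)+s\mathbf 1,\qquad \pi(\pi(z)-s\mathbf 1)=\pi(z-s\mathbf 1). \tag{20}$$

For the identity, apply $\pi$ to the chain $z-s\mathbf 1\le\pi(z)-s\mathbf 1\le\pi(z-s\mathbf 1)$. Thus $\pi$ is 1-Lipschitz in $|\cdot|_\infty$, and $W\circ\pi=W$.

**Step 2: The gradient of $W$.** Define
$$d_i(z)=\partial_iD(\pi(z))\,1_{\{z_i>0\}}\ \ge 0 .$$
For each $M$ there is $\mu>0$ such that, if $p=\pi(z)$ and $p'$ lie in $[0,M]^m$, then

$$D(p')\ge D(p)+d(z)\cdot(p'-p)+\mu\max_{i:\,d_i(z)=0}(p_i'-p_i)^2 . \tag{21}$$

Indeed, (19) gives $(\nabla D(p)-d(z))\cdot(p'-p)=\sum_{i:z_i\le0}\partial_iD(p)\,p_i'\ge0$. Let $d_i(z)=0$. Either (D3) applies to $i$, or $z_i\le0$, $p_i=0$ and the $i$th term of this sum is at least $(\mu/M)(p_i')^2$. Decreasing $\mu$ proves (21).

Take $p'=\pi(z')$ in (21). If $d_i(z)>0$, then $p_i=z_i$, so $d(z)\cdot(p'-p)\ge d(z)\cdot(z'-z)$. Hence $D\circ\pi$ is convex and nondecreasing, with subgradient $d$.

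Therefore $W$ is convex, and $\int_0^\infty d(z-ht\mathbf 1)\,dt$ is a subgradient of $W$. By dominated convergence this subgradient is continuous in $z$. So $W$ is $C^1$, and

$$\nabla W(z)=\int_0^\infty d(z-ht\mathbf 1)\,dt,\qquad h\mathbf 1\cdot\nabla W(z)=D(\pi(z)). \tag{22}$$

Next, $d_i(z-ht\mathbf 1)$ is nonincreasing in $t$. To see this, suppose $d_i(z)>0$ and $s>0$. Then $\pi_i(z)=z_i$, so the inequality in (20) is an equality in coordinate $i$. By (D2),
$$\partial_iD(\pi(z+s\mathbf 1))\ge\partial_iD(\pi(z)+s\mathbf 1)\ge\partial_iD(\pi(z)).$$
Since the set $\{d_i>0\}$ is open, we also obtain

$$\partial_iW(z)=0\iff d_i(z)=0 . \tag{23}$$

**Step 3: Inverting $\nabla W$.** Let $p,p'\in\mathcal P\cap[0,M]^m$ be distinct. After exchanging them if necessary, some $i$ has $p_i'-p_i=\eta:=|p'-p|_\infty$.

Let $t_i$ be the supremum of the times $t\ge0$ with $d_i(p-ht\mathbf 1)>0$, or zero if there are none. By (19) and continuity, $\pi_i(p-ht_i\mathbf 1)=p_i-ht_i$. For $t_i<t<t_i+\eta/(2h)$, we have $d_i(p-ht\mathbf 1)=0$ and
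$$\pi_i(p'-ht\mathbf 1)\ge p_i'-ht\ge p_i-ht_i+\eta/2\ge\pi_i(p-ht\mathbf 1)+\eta/2 .$$
Integrating (21) along the two paths gives
$$W(p')-W(p)-\nabla W(p)\cdot(p'-p)\ge\frac{\mu\eta^3}{8h}.$$
By convexity, the left side is at most $\eta\,|\nabla W(p')-\nabla W(p)|_1$. Hence

$$|p'-p|_\infty^2\le\frac{8h}\mu\,|\nabla W(p')-\nabla W(p)|_1 . \tag{24}$$

For $q\ge0$, replacing $z$ by $\pi(z)$ does not decrease $z\cdot q-W(z)$. By (D1), $W$ grows superlinearly on the orthant. So a maximizer $p(q)\in\mathcal P$ exists, and $\nabla W(p(q))=q$. It is unique by (24). Conversely, each $p\in\mathcal P$ is the maximizer for $q=\nabla W(p)\ge0$.

By (22), $D(p(q))=h|q|_1$. Thus $p(\cdot)$ is locally bounded, and (24) makes it locally $\frac12$-Hölder. It is a continuous subgradient of the convex function $V$, so $\nabla V=p$. This proves (6). At $q=0$ we get $p(0)=p^*$ and $V(0)=0$.

**Step 4: Monotonicity.** By (D2), $D$ is submodular. The points $\pi(z)\vee\pi(z')$ and $\pi(z)\wedge\pi(z')$ are feasible for $z\vee z'$ and $z\wedge z'$, respectively. So $D\circ\pi$ and $W$ are submodular.

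Let $q\le q'$, $p=p(q)$ and $p'=p(q')$. Then
$$W(p\vee p')-W(p')\le W(p)-W(p\wedge p')\le(p-p\wedge p')\cdot q\le(p\vee p'-p')\cdot q'.$$
Thus $p\vee p'$ is a maximizer for $q'$. Uniqueness gives $\pi(p\vee p')=p'$, so $p\le p'$.

**Step 5: The trajectory.** Put $z(t)=p(q)-ht\mathbf 1$ and $q(t)=\nabla W(z(t))$. Both $z(t)$ and $\pi(z(t))$ are maximizers for $q(t)$, so $\nabla V(q(t))=\pi(z(t))$. By (22),
$$\dot q=-d(z(t))=-\nabla D(\pi(z(t)))+\dot Y,\qquad \dot Y_i:=\partial_iD(\pi(z(t)))\,1_{\{z_i(t)\le0\}}.$$
If $\dot Y_i>0$, then $\pi_i(z(t))=0$ by (19), and $q_i(t)=0$ by (23). So $Y$ is a valid reflection, and $\nabla V\cdot\dot Y=0$.

By Step 2, each $q_i(t)$ is nonincreasing and convex. For $t\ge T(q)$ we have $\pi(z(t))=p^*$, hence $q(t)=0$. ∎

We record some consequences. They follow from (22), the monotonicity of $d_i$ in time, the Hölder bound at $q=0$, and (D1) combined with (6):

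$$\begin{gathered}q_i\le T(q)\,\partial_iD(p(q)),\qquad T(q)\le K\big(\sqrt{|q|}+|q|\big),\\ |p(q)|\le K(1+|q|),\qquad p_i(q)\le K\sqrt{1+|q|}\ \text{ for every MT } i.\end{gathered} \tag{25}$$

## Appendix C: Proof of Theorem 2

Write $x=p_l-p_r$. Then $\nabla D(p)=(ap_l+\rho(x)-\bar\lambda,\ \bar v-\rho(x))$. Hence $\mathcal P$ consists exactly of the points
$$p=p^\circ(x)+s\mathbf 1,\qquad p^\circ(x)=(w(x),w(x)-x),\qquad x\le x_e,\quad s\ge0 .$$
At such a point, $\nabla D=(b(x)+as,\ \bar v-\rho(x))$.

By (19), $p^*=p^\circ(x_s)$ and $p^*\cdot\nabla D(p^*)=0$. Equality in (5) then shows that $C^\infty$ equals $\beta\mathbb EP$ under water-filling at $p^*$. This is the stated value.

For $t<s/h$, the point $p-ht\mathbf 1$ lies in $\mathcal P$ and has positive coordinates. So (22) gives
$$\nabla W(p)=\nabla W(p^\circ(x))+\frac1h\Big(b(x)s+\frac a2s^2,\ (\bar v-\rho(x))s\Big).$$
By (22), the coordinates of $\nabla W(p^\circ(x))$ add up to $F(x)/h$. If $x\le x_s$, then $b(x)=0$, and the local coordinate vanishes by (23). If $x>x_s$, then $p^\circ_r(x)=0$, and the remote coordinate vanishes by (23). This proves (8) and (9). Existence and uniqueness of $(x,s)$ follow from the bijection in Theorem 1.

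Integrating $\nabla W$ along the curve $p^\circ$ from $x_s$ gives $W(p^\circ(x))=G(x)/h$. Also,
$$W(p)-W(p^\circ(x))=\frac1h\int_0^sD(p^\circ(x)+y\mathbf 1)\,dy .$$
Together these give (10).

Finally, $F(x_s)=0$. We have $F'=-(\bar v-\rho)(1+\rho'/a)<0$ to the left of $x_s$, and $F'=b>0$ to its right. Moreover $F(x)\to\infty$ as $x\to-\infty$. These facts give the case distinction and the monotonicity stated after the theorem. ∎

## Appendix D: Proof of Theorem 3

Put $\ell=\tau^{2/3}$, so that $\tau/\ell=\sqrt\ell$ and $\tau/\sqrt\ell=\ell$. Constants may depend on the model, $R$ and $\kappa$, but not on $\tau$, $q$ or $N$. The constants $K_0$, $M$ and $\mu$ do not depend on $\kappa$ either. We take $\tau$ small after fixing $\kappa$.

For a function $\Phi$, write $\mathcal L\Phi(q)=(\mathbb E\Phi(Q')-\Phi(q))/\tau$. Let $\zeta=|S|_1+|A|_1$.

**Step 1: Lower bounds.** By (1), $Q'\ge q+\tau(A-S)$. Let $\Phi$ be convex, nondecreasing and $C^1$. Then (5) gives, under every action rule,

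$$\mathbb Eg+\mathcal L\Phi(q)\ge C^\infty+h|q|_1-D(\nabla\Phi(q)). \tag{26}$$

Taking $\Phi=V$ and summing over slots proves the first inequality in (13).

Taking $\Phi(q)=p^*\cdot q$ proves $\theta^*\ge C^\infty$. The terminal term is negligible because, under a policy of finite average cost, $\mathbb E|Q(N)|$ is bounded along a subsequence.

**Step 2: Drift of the norm.** From now on the policy is $\Omega_\kappa$. Since $0\le\tilde p\le p(q)$, (18) and (25) give $\mathbb E\zeta^j\le K_0(1+|q|)^{j/2}$ for $j\le4$.

By (D2), lowering the other prices cannot decrease $\partial_iD$. So for $q_i>0$,
$$\mathbb E[S_i-A_i]=\partial_iD(\tilde p)\ge\partial_iD(p(q))-\frac{L_D\kappa\tau}{q_i}\ge\frac{q_i}{T(q)}-\frac{L_D\kappa\tau}{q_i}.$$
From (1), $|Q'|^2\le|q|^2+2\tau q\cdot(A-S)+\tau^2\zeta^2$. Using (25), we get
$$\mathbb E|Q'|^2\le|q|^2-\delta\tau|q|\min\{1,\sqrt{|q|}\}+K\tau^2(1+|q|).$$
Let $\varepsilon=K_1\ell$ with $K_1$ large. For $|q|\ge\varepsilon$, the last term is at most half of the middle term in size. Hence

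$$\mathbb E|Q'|\le|q|-\delta\tau\min\{1,\sqrt{|q|}\}\qquad(|q|\ge\varepsilon). \tag{27}$$

This has two consequences. First, by concavity of the square root, $\mathcal L(|q|+\sqrt{|q|})\le-\delta$ for $|q|\ge\varepsilon$. So the time $\sigma=\min\{n\ge0:|Q(n)|\le\varepsilon\}$ satisfies

$$\tau\,\mathbb E\sigma\le K(1+|q|). \tag{28}$$

Second, let $y(q)=(|q|-R)^+$. Since $|Q'-q|\le\tau\zeta$, Taylor's formula and (27) give

$$\mathcal L(y^3)\le-3\delta y^2+3\tau\,\mathbb E[\zeta^2(y+\tau\zeta)]\le-\delta y^2+K\tau . \tag{29}$$

**Step 3: A test function close to $V$.** Let
$$\bar V(q)=\ell^{-m}\int_{[0,\ell]^m}V(q+z)\,dz .$$
Each second derivative of $\bar V$ is an average of difference quotients of $\nabla V$ with step $\ell$. By the Hölder bound, it is at most $K_0\ell^{-1/2}$ in size on $\{|q|\le R+2\}$.

Let $\phi(s)=s-1-\ln s$ for $0<s\le1$, let $\phi(s)=0$ for $s\ge1$, and let $\phi(0)=\infty$. Define
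$$\Gamma(q)=\bar V(q)+\kappa\tau\sum_i\phi(q_i/\ell),\qquad U(q)=\min_{\xi\ge q}\Gamma(\xi).$$
The function $U$ is nondecreasing, and $V(q)\le U(q)\le V(q+2\ell\mathbf 1)$.

Since $\Gamma$ is nondecreasing in each coordinate beyond $\ell$, there is a minimizer $\xi$ with positive coordinates and $q\le\xi\le q\vee\ell\mathbf 1$. Put
$$\hat p=\nabla\Gamma(\xi),\qquad \nu=\min\{\ell,\xi_1,\dots,\xi_m\}.$$
Thus $\hat p_i=\partial_i\bar V(\xi)-\kappa\tau(1/\xi_i-1/\ell)^+$. Optimality of $\xi$ gives $\hat p\ge0$, and $\hat p_i=0$ whenever $\xi_i>q_i$. Therefore
$$\hat p_i=\Big(\partial_i\bar V(\xi)-\kappa\tau\big(1/q_i-1/\ell\big)^+\Big)^+ .$$

Now assume $|q|\le R+1$. Then $\hat p\in[0,M]^m$. Comparing with (12) and using the Hölder bound gives $|\hat p-\tilde p|\le K\sqrt\ell$. The equality case of (5) at $\tilde p$ and (D1) then give

$$\beta\mathbb EP+\hat p\cdot\mathbb E[A-S]=C^\infty-D(\tilde p)-\nabla D(\tilde p)\cdot(\hat p-\tilde p)\le C^\infty-D(\hat p)+K\ell . \tag{30}$$

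**Step 4: The cost of fluctuations.** We keep $|q|\le R+1$. On the event $\tau\zeta\le\nu/2$, we have $\xi\ge\tau S$, and hence $Q'\le\xi+\tau(A-S)$. All coordinates on the segment from $\xi$ to this point are at least $\nu/2$. So
$$U(Q')\le\Gamma(\xi+\tau(A-S))\le U(q)+\tau\hat p\cdot(A-S)+K_0\tau^2\zeta^2\Big(\ell^{-1/2}+\frac{\kappa\tau}{\nu^2}\Big).$$

On the complementary event, use $Q'\le\xi+\tau A$. Since $\phi$ is nonincreasing, (25) gives
$$U(Q')-U(q)-\tau\hat p\cdot(A-S)\le K_0\tau\zeta(1+\zeta)\le K_0\tau\zeta(1+\zeta)\Big(\frac{2\tau\zeta}\nu\Big)^2 .$$
Taking expectations over both events,

$$\mathcal LU(q)\le\hat p\cdot\mathbb E[A-S]+K_0\ell+K_0(1+\kappa)\frac{\tau^2}{\nu^2}. \tag{31}$$

**Step 5: The gain from the correction.** Let $\mathcal E=\{i:\xi_i<\ell\}$. Let $q^0$ be $\xi$ with the coordinates in $\mathcal E$ set to zero, and let $p^0=p(q^0)$. By Theorem 1,
$$0\le\nabla\bar V(\xi)-p^0\le K_0\sqrt\ell\,\mathbf 1,\qquad D(p^0)=h|q^0|_1\ge h|q|_1-hm\ell .$$
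By (23), $d(p^0)$ vanishes on $\mathcal E$. Outside $\mathcal E$, we have $\hat p_i=\partial_i\bar V(\xi)\ge p_i^0$. Thus $d(p^0)\cdot(\hat p-p^0)\ge0$.

If $\mathcal E$ is nonempty, a coordinate with $\xi_i=\nu$ satisfies $|\hat p_i-p_i^0|\ge\kappa\tau/\nu-(K_0+\kappa)\sqrt\ell$. So (21), with $z=p^0$ and $p'=\hat p$, yields

$$D(\hat p)\ge h|q|_1+\frac{\mu\kappa^2}2\,\frac{\tau^2}{\nu^2}-K\ell . \tag{32}$$

If $\mathcal E$ is empty, then $\tau^2/\nu^2=\ell$, and (21) gives (32) as well.

Choose $\kappa_0$ so that $\mu\kappa^2/2\ge K_0(1+\kappa)$ for all $\kappa\ge\kappa_0$. Combining (30), (31) and (32) gives
$$\mathbb Eg+\mathcal LU\le C^\infty+K\ell\qquad(|q|\le R+1).$$

**Step 6: The global bound.** For $|q|>R+1$, use $U(Q')\le\Gamma(\xi+\tau A)$, (25) and the moments of $\zeta$. They give $\mathbb Eg+\mathcal LU\le K(1+|q|)^2\le Ky^2$.

Put $Z=U+K_2y^3$ with $K_2$ large. By (29), at every state,

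$$\mathbb Eg+\mathcal LZ\le C^\infty+K\ell-y^2 . \tag{33}$$

We have $0\le V\le Z\le K(1+|q|^3)$ everywhere, and $Z\le V+K\ell$ for $|q|\le R$. Summing (33) over slots proves the remaining claims. ∎

## Appendix E: Proof of Theorem 4

Keep the notation of Appendix D, with $\kappa=\kappa_0$. Put $\Delta=\theta^*-C^\infty$, so that $0\le\Delta\le K\ell$.

**Step 1: Existence and the upper bound.** We use a standard fact [19]. Consider a discounted MDP on a Borel state space with weakly continuous transitions. Suppose that its cost is nonnegative, continuous, and coercive in a finite-dimensional action, locally uniformly in the state. Then value iteration from zero increases to the optimal cost, which solves the discounted optimality equation.

This applies with state $(Q,H)$, taking the frequencies and rates as actions. The least power needed is convex in these actions, and (1) is convex in $Q$ and the actions jointly. By induction on the iterates, $J_\gamma$ is convex and nondecreasing. It is finite by (33).

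Put
$$u^\gamma=J_\gamma-J_\gamma(0)\ge0,\qquad \theta_\gamma=(1-\gamma)J_\gamma(0)/\tau,\qquad M_\gamma=\sup_{|q|\le\varepsilon}u^\gamma(q).$$
Following $\Omega_\kappa$ until time $\sigma$ and an optimal policy afterwards gives

$$u^\gamma(q)\le\mathbb E\sum_{n<\sigma}\gamma^n\tau\big(g(n)-\theta_\gamma\big)+M_\gamma . \tag{34}$$

By (28), (33) and optional stopping,

$$\mathbb E\sum_{n<\sigma}\tau\big(g(n)-C^\infty\big)\le Z(q)+K\ell(1+|q|). \tag{35}$$

Hence $u^\gamma(q)\le K(1+|q|^3)+M_\gamma$. Convexity and $u^\gamma(0)=0$ give
$$M_\gamma\le\varepsilon\sup_{|q|\le1}u^\gamma(q)\le\varepsilon(K+M_\gamma).$$
So $M_\gamma\le K\ell$, uniformly in $\gamma$.

The functions $u^\gamma$ are convex, nondecreasing and locally uniformly bounded. They are therefore locally uniformly Lipschitz, including at the boundary, and limits exist. Let $u$ be any limit. By the Abelian inequality, $\limsup\theta_\gamma\le\theta^*$, so we may assume $\theta_\gamma\to\theta\le\theta^*$.

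Fix $q$ and $H$. Comparison with the zero action confines the minimizers in the discounted equation to a compact set. It also bounds the minimum uniformly in $H$. Bounded convergence now shows that $u$ solves (2), with $\theta$ in place of $\theta^*$. Since $u\ge0$, a minimizing stationary policy has average cost at most $\theta$. Hence $\theta=\theta^*$.

Pass to the limit in (34) by dominated convergence. Using $\theta^*\ge C^\infty$ and (35), we obtain $u\le V+K\ell$ for $|q|\le R$. We also have $0\le u\le K(1+|q|^3)$ everywhere.

**Step 2: The lower bound.** Let $u^\#(p)=\sup_{q\ge0}\{p\cdot q-u(q)\}$. This function is nondecreasing, and $u^\#(0)=0$. For $p\ge0$, insert $u(Q')\ge p\cdot Q'-u^\#(p)$ into (2) and apply (5). The result is

$$u^\#(p+h\tau\mathbf 1)\le u^\#(p)+\tau\big(D(p)+\Delta\big). \tag{36}$$

In particular, $u^\#$ is finite everywhere, so its suprema are attained.

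Let $q^*$ attain $u^\#(p^*)$. Then $u^\#(p^*+h\tau\mathbf 1)\ge u^\#(p^*)+h\tau|q^*|_1$, and (36) gives $h|q^*|_1\le\Delta$. Therefore $u^\#(p^*)\le|p^*|_\infty\Delta/h$.

Now let $p^{(n)}=\pi(p(q)-hn\tau\mathbf 1)$ for $0\le n\le N=\lceil T(q)/\tau\rceil$. By (20), $p^{(n-1)}\le p^{(n)}+h\tau\mathbf 1$, and $p^{(N)}=p^*$. The integrand in (7) is nonincreasing, so $\sum_{n=1}^N\tau D(p^{(n)})\le W(p(q))$. Iterating (36) gives
$$u(q)\ge p(q)\cdot q-u^\#(p(q))\ge V(q)-\Delta\big(T(q)+\tau+|p^*|_\infty/h\big).$$
Since $\Delta\le K\ell$, this completes the proof of (14).

**Step 3: A lower bound on $\Delta$.** This step is a version of the bound in [8]. Let MT $i$ have $\operatorname{Var}\lambda_i>0$. If $p_i^*$ were zero, then $\partial_iD(p^*)=-\bar\lambda_i<0$, contradicting (19). So $p_i^*>0$ and $\partial_iD(p^*)=0$.

For a small constant $\eta>0$, put
$$\Phi(q)=p^*\cdot q+\frac{\eta}{2\sqrt\ell}\big((\ell-q_i)^+\big)^2 .$$
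For small $\tau$, this function is convex and nondecreasing, and $D(\nabla\Phi)\le L_D\eta^2\ell/2$. If $q_i\ge\ell/2$, then (26) gives
$$\mathbb Eg+\mathcal L\Phi\ge C^\infty+(h-L_D\eta^2)\ell/2 .$$

If $q_i<\ell/2$, then $Q_i'\le\ell$ because the arrivals are bounded. On this range $\Phi$ is quadratic in coordinate $i$. By independence, replacing $\lambda_i$ by its mean lowers $\mathcal L\Phi$ by exactly $\eta\ell\operatorname{Var}(\lambda_i)/2$. Inequality (26) remains valid after this replacement. Hence
$$\mathbb Eg+\mathcal L\Phi\ge C^\infty+(\eta\operatorname{Var}\lambda_i-L_D\eta^2)\ell/2 .$$

Choose $\eta$ so that both brackets are positive. Summing over slots, as in Step 1 of Appendix D, gives $\Delta\ge\delta\ell$.

**Step 4: Sharpness of (14).** Fix a state $q$ with positive coordinates and $|q|\le1/2$. Let $q(t)$ and $p(t)$ be its optimal trajectory and prices from Theorem 1. Fix $t_0>0$ such that $q(t_0)$ still has positive coordinates. On $[0,t_0]$ we have $\dot q=-\nabla D(p(t))$, and $p(t)$ is Lipschitz.

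In the discrete system, start from $q$ and use water-filling at the deterministic prices $p(n\tau)$ for $n<N=\lfloor t_0/\tau\rfloor$. Let
$$X(n)=q+\tau\sum_{n'<n}\big(A(n')-S(n')\big).$$
The summands are independent, and their moments of each order are bounded. Thus, uniformly in $n\le N$,
$$\mathbb EX(n)=q(n\tau)+O(\tau),\qquad \mathbb E|X(n)-q(n\tau)|^{2j}=O(\tau^j)\quad\text{for every } j .$$

Apply Markov's inequality to these deviations and to $\tau\zeta$, and take a union bound over slots. Outside an event of probability $O(\tau^2)$, no queue runs out, $Q(n)=X(n)$ for all $n\le N$, and $|Q(N)|\le1$. All moments of $Q(n)$ and $X(n)$ are bounded, and $u$ and $V$ have at most cubic growth. By Cauchy–Schwarz, the exceptional event contributes only $O(\tau)$ below.

Comparing the expected cost with the fluid cost gives
$$\mathbb E\sum_{n<N}\tau\big(g(n)-C^\infty\big)=V(q)-V(q(t_0))+O(\tau).$$
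Since $\nabla V$ is $\frac12$-Hölder, the first-order Taylor remainder of $V$ at displacement $z$ is $O(|z|^{3/2})$. Hence
$$\mathbb Eu(Q(N))\le V(q(t_0))+\max_{|q'|\le1}(u-V)(q')+O(\tau^{3/4}).$$
Equation (2) implies
$$u(q)+N\tau\Delta\le\mathbb E\sum_{n<N}\tau\big(g(n)-C^\infty\big)+\mathbb Eu(Q(N)).$$
Combining the last three displays with Step 3,
$$\max_{|q'|\le1}(u-V)(q')-(u-V)(q)\ \ge\ N\tau\Delta-O(\tau^{3/4})\ \ge\ \delta\tau^{2/3}$$
for small $\tau$. So $u-V$ is at distance at least $\delta\tau^{2/3}/2$ from every constant on $\{|q|\le R\}$. ∎
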